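# A semiparametric Bernstein–von Mises theorem with near-minimax error for a support endpoint of unknown order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the marginal posterior of the lower endpoint of the support of an unknown density. At distance $y$ from the endpoint the density is of order $y^{\alpha-1}$, with $\alpha\in(0,2)$ unknown. Apart from two moment conditions, we assume only that the remaining factor of the hazard rate has an expansion of unknown order $\beta>0$ at the endpoint.

We construct one nonparametric prior, independent of the sample size, whose marginal posterior merges with that of an oracle who knows everything except the endpoint. Up to logarithmic factors, the total variation error is at most
$$n^{-\frac{\beta}{2\beta+\alpha}\min\{1,\,2/\alpha-1\}}.$$
No procedure improves this power of $n$ uniformly over the model, where for $\alpha<1$ the exponent is allowed to vary in a shrinking neighbourhood.

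For $\alpha=1$ the limit is exponential and the error is $n^{-\beta/(2\beta+1)}$ up to logarithms. This case covers, with a different prior, every density in the main theorem of Van Der Molen Moris (2019), which requires monotonicity and $\beta>3/2$ and gives no rate.

## Lay Summary

The smallest possible value of a quantity can be estimated very accurately when many observations fall close to it. Bayesian guarantees for this problem with a fully unknown distribution have relied on a smooth, decreasing density that starts with a jump. We describe a method that learns from the data whether the density starts with a jump, a spike or a steep rise, and that tolerates an irregular shape elsewhere. In large samples its intervals contain the true minimum with the advertised probability.

# 1 Introduction

## 1.1 Overview

Let $X_1,\dots,X_n$ be i.i.d. with density $f_0(\cdot-\theta_0)$, where $f_0$ is supported on $[0,\infty)$ and both $f_0$ and $\theta_0$ are unknown. When $f_0$ jumps at zero, a nonregular Bernstein–von Mises (BvM) theorem says that the posterior law of $n(X_{(1)}-\theta)$ approaches the exponential law $\mathcal E(f_0(0+))$.

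The main theorem of the thesis [19, Theorem 10], joint work with Bochkina, Rousseau and Salomond, proves this for an adaptive mixture prior. The density must be decreasing, have Hölder smoothness $\beta>3/2$ along the half-line, and satisfy integrability conditions on its derivatives. The thesis lists the removal of monotonicity and the treatment of singular densities as open questions.

Our main result, Theorem 2, answers both questions with a new prior.

- Any $\beta>0$ is allowed, and smoothness is needed only at the endpoint. There is no shape constraint. Away from the endpoint, $f_0$ may jump or vanish.
- The density need not jump at the endpoint. The prior adapts to every order $y^{\alpha-1}$ with $0<\alpha<2$.
- The total variation error has an explicit rate. Theorem 3 shows that this rate is minimax up to logarithms.

Corollary 1 deduces that credible intervals have asymptotically exact coverage. Theorem 1 shows that, under global smoothness and light tails, the same posterior estimates the density adaptively in $L^1$. Section 2 contains the prior and the statements, and Section 3 the proofs.

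## 1.2 Literature Review

For a known density with a jump or a power singularity, the limit theory is due to Ibragimov and Has'minskii [11, Chapters V and VI]. When $\alpha<2$, the extreme observations carry asymptotically all the information about location; see Janssen and Reiss [12].

The closest semiparametric results are [19] and Kleijn and Knapik [13]. The location model of [13] consists of decreasing densities with a known bound on the logarithmic derivative. The log-spline theorem of [19, Chapter 2] does not need monotonicity, but it needs $\beta>5/2$ and uses a truncated sample. These results concern jumps only and give no total variation rate. Reiß and Schmidt-Hieber [15] study a related problem for the boundary function of a Poisson process.

Likelihood estimators of an endpoint with unknown exponent appear in [8, 17, 18, 20]. Hall and Wang [9] modify the likelihood by a prior on the endpoint and assess accuracy by the bootstrap. Dombry, Padoan and Rizzelli [6] obtain Gaussian BvM theorems for threshold exceedances with extreme value index above $-1/2$. For a finite endpoint of power type this means $\alpha>2$.

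Our prior combines random thresholds, as in Behrens, Lopes and Gamerman [3], with piecewise hazards on Poisson knots, as in Arjas and Gasbarra [2]. The ideas of comparing a parameter with a local modification of itself, and of penalising short cells to obtain local adaptation, are found in [10, 16]. Our evidence bounds follow the scheme of [7]. The use of unions of intervals in the proof of Theorem 1 comes from [4, 5]. The division of the argument into local consistency and an interaction term follows [19]. The main new tool is the splicing inequality of Lemma 4, which controls both without a global contraction rate.

## 1.3 Model of interest

We describe a density $p$ by its hazard rate $\lambda$. Write $\Lambda(x)=\int_{-\infty}^x\lambda$, $S=1-F=e^{-\Lambda}$ and $p=\lambda S$. Let $N(x)=\#\{i:X_i\le x\}$ and $R(x)=\#\{i:X_i\ge x\}$. For $B\subset\mathbb R$ put
$$L_B(\lambda)=\prod_{X_i\in B}\lambda(X_i)\,\exp\Big(-\int_BR\lambda\Big).$$
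For every $t$ the likelihood factorises as $L=L_{\le t}L_{>t}$. The first factor is the likelihood of the sample censored at $t$. The second depends only on the observations exceeding $t$.

Write the hazard rate of $f_0$ as $y^{\alpha_0-1}g_0(y)$. Set $g_0(y)=g_0(0+)$ for $y\le0$, and $g_0=0$ where the survival function vanishes. With $u_+^a=u^a\mathbb 1\{u>0\}$, define
$$\lambda^\theta(x)=(x-\theta)_+^{\alpha_0-1}g_0(x-\theta_0),\qquad Q_n(d\theta)\propto L(\lambda^\theta)\,d\theta .$$
This submodel passes through the truth at $\theta=\theta_0$, and its only unknown is the endpoint. We call $Q_n$ the *oracle posterior*. When $g_0$ is constant, it is the flat-prior posterior of the Weibull location model.

# 2 Semiparametric BvM Theorem for a Piecewise Hazard Prior

## 2.1 Prior

Let $\zeta_0,\zeta_1,\dots$ be i.i.d. complex variables with density proportional to $e^{-|z|^4}$. Define the stationary process
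$$W(x)=\sum_{l\ge0}2^{-l}\operatorname{Re}(\zeta_le^{ilx}).$$
Fix a bounded, positive, locally Lipschitz density $\pi$ on $\mathbb R$. Draw the following variables, independently except as indicated.

1. $\theta\sim\pi$. Put $\tau_0=\xi_1=\theta$.
2. For $j\ge1$, $\alpha_j$ is uniform on $(0,2)$ and $W_j$ is a copy of $W$.
3. Given $\alpha_1=\alpha$, the first gap $\tau_1-\theta$ has density
$$q_\alpha(u)\propto\exp(-u-\alpha^2\log^2u),\qquad u>0.$$
4. For $j\ge2$, the gap $\tau_j-\tau_{j-1}$ is exponential with mean 1, and the offset $d_j=\tau_{j-1}-\xi_j$ is exponential with mean 2.

The hazard rate is zero on $(-\infty,\theta]$, and
$$\lambda(x)=(x-\xi_j)^{\alpha_j-1}e^{W_j(x)},\qquad \tau_{j-1}<x\le\tau_j. \tag{2.1}$$

The pieces with $j\ge2$ have i.i.d. positive integrals, so (2.1) almost surely defines a probability density $p=f(\cdot-\theta)$. By stationarity, $f$ is independent of $\theta$. The normalising constants of $q_\alpha$ are bounded away from zero and infinity.

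Denote the prior by $\Pi$ and the parameter by $\omega=(\theta,\eta)$, where $\eta$ collects $(\tau_j,\alpha_j,W_j)_{j\ge1}$ and $(\xi_j)_{j\ge2}$. We write $\lambda=\lambda_{\theta,\eta}$. Changing $\theta$ with $\eta$ fixed changes only the first piece.

## 2.2 Functional Class and Notation

**Definition 1.** For $H\ge2$, let $\mathcal C_H$ be the set of $(\theta_0,\alpha_0,\beta,f_0)$ with
$$|\theta_0|\le H,\qquad 1/H\le\alpha_0\le2-1/H,\qquad 1/H\le\beta\le H,$$
such that $\int\{y^2+(\log_+f_0(y))^2\}f_0(y)\,dy\le H$ and
$$|\log g_0(y)-P_0(y)|\le Hy^\beta,\qquad 0<y\le1/H, \tag{2.2}$$
for a polynomial $P_0$ of degree less than $\beta$ with coefficients bounded by $H$.

Any density $f_0(y)=cy^{\alpha_0-1}(1+O(y^\rho))$ with $c,\rho>0$ satisfies (2.2) with $\beta=\min(\rho,\alpha_0)$.

The densities in [19, Theorem 10] have uniform bounds on their supremum, their second moment, $1/f_0(0)$, and their Taylor expansion of order $\beta$ at zero. For $\alpha_0=1$ we have $\log g_0=\log f_0-\log(1-\int_0^\cdot f_0)$. Hence the whole class of that theorem lies in one $\mathcal C_H$, with the same $\beta$.

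Throughout, $c$ and $C$ denote positive constants that depend only on $H$ and $\pi$, and $n$ is larger than such a constant. Put
$$\ell=\log n,\qquad h=n^{-1/(2\beta+\alpha_0)},\qquad k=nh^{\alpha_0}=h^{-2\beta},\qquad r_n=k^{-1/2}+k^{1/2-1/\alpha_0}.$$
Then $n^{-C}\le h\le n^{-c}$ and $n^c\le k\le n$.

We write $\mathbb P_0$ for the true law of the sample $X$, and $\mathbb P_\omega$ for its law under $\omega$. A property of $(\omega,X)$ holds *a posteriori* if
$$\mathbb E_0\Pi(\text{the property fails}\mid X)\le\ell^C/n$$
uniformly over the class considered. Total variation distance is the supremum over events.

In Propositions 1 and 2 and in all proofs, we translate the line so that $\theta_0=0$. The true hazard is then $\lambda_0(x)=x_+^{\alpha_0-1}g_0(x)$. We also set
$$\sigma=(\ell^3/n)^{1/\alpha_0},\qquad I=[-\sigma,\;X_{(1)}-e^{-\ell^3}],\qquad k_b=nb^{\alpha_0}.$$
Note that $\sigma/b=(\ell^3/k_b)^{1/\alpha_0}$.

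## 2.3 Posterior Concentration in $L^1$ norm

The following result is not used in the proof of the BvM theorem.

**Theorem 1.** *Consider the members of $\mathcal C_H$ that satisfy two further conditions.*

- *For each $y\ge0$ there is a polynomial $P_y$ of degree less than $\beta$, with coefficients bounded by $H(1+y)^H$, such that $|\log g_0(y+u)-P_y(u)|\le H(1+y)^Hu^\beta$ for $0\le u\le1$.*
- *For each $y\ge0$, $\int_y^\infty f_0\le\exp(H-y^{1/H}/H)$.*

*Then, a posteriori, $\|f(\cdot-\theta)-f_0(\cdot-\theta_0)\|_1\le\ell^Cn^{-\beta/(2\beta+1)}$.*

## 2.4 Local Consistency

**Proposition 1.** *For each member of $\mathcal C_H$ there is a nonrandom $t\in[h,2h]$ such that, with $b=\min(\tau_1,t)$, the following hold a posteriori:*

*(i) $\theta\in I$ and $b\ge ch$;*

*(ii) $|\alpha_1-\alpha_0|+\sup_{[-\sigma,b]}|W_1-\log g_0|\le\ell^Ck^{-1/2}$;*

*(iii) $\int_t^\infty x^{-2}R(x)\lambda(x)\,dx\le Ck/h^2$.*

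## 2.5 Interaction Term

Let $\operatorname{osc}$ denote supremum minus infimum, and define
$$\Delta_n(\eta)=\operatorname*{osc}_{\theta\in I}\big\{\log L(\lambda_{\theta,\eta})-\log L(\lambda^\theta)\big\}.$$
We set $\Delta_n=\infty$ if this expression is not defined on all of $I$.

**Proposition 2.** *Uniformly over $\mathcal C_H$, there is a function $V_n(X)\ge0$ with $\mathbb E_0V_n\le\ell^Cr_n$ such that $\Delta_n(\eta)\le V_n$ a posteriori.*

## 2.6 Bernstein–von Mises theorem

**Theorem 2.** *For the prior of Section 2.1 and every $H\ge2$, uniformly over $\mathcal C_H$,*
$$\mathbb E_0\big\|\Pi(\theta\in\cdot\mid X)-Q_n\big\|_{TV}\le(\log n)^C\,r_n. \tag{2.3}$$
*When $\alpha_0=1$, moreover,*
$$\mathbb E_0\big\|\Pi\big(n(X_{(1)}-\theta)\in\cdot\mid X\big)-\mathcal E(f_0(0+))\big\|_{TV}\le(\log n)^C\,n^{-\beta/(2\beta+1)}. \tag{2.4}$$

The prior depends on none of $n$, $H$, $\alpha_0$ and $\beta$. The next result identifies the limit for general $\alpha_0$.

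**Corollary 1.** *Let $X^*$ be a sample of size $n$ with hazard $g_0(0)(x-\theta_0)_+^{\alpha_0-1}$. Let $Q_n^*$ be its flat-prior posterior in the Weibull location model with known shape and scale. Uniformly over $\mathcal C_H$, the samples $X$ and $X^*$ can be coupled so that*
$$\mathbb E\|\Pi(\theta\in\cdot\mid X)-Q_n^*\|_{TV}\le n^{-c}.$$
*Furthermore,*
$$\sup_{0\le u\le1}\big|\mathbb P_0\{\Pi(\theta\le\theta_0\mid X)\le u\}-u\big|\le n^{-c}.$$
*Thus intervals between posterior quantiles have asymptotically exact coverage, uniformly over $\mathcal C_H$.*

## 2.7 Lower Bound

**Theorem 3.** *Fix $\alpha_0\in(0,2)$ and $\beta>0$, and let $H$ be large enough. For every large $n$ there are two members of $\mathcal C_H$, with endpoint zero and smoothness $\beta$, such that every data-dependent probability measure $\widehat Q$ satisfies*
$$\max_{j=0,1}\mathbb E_j\|\widehat Q-Q_n^{(j)}\|_{TV}\ge c\,r_n .$$
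*Here $Q_n^{(j)}$ is the oracle posterior of member $j$. If $\alpha_0\ge1$, both exponents equal $\alpha_0$. If $\alpha_0<1$, both lie in $[\alpha_0,\alpha_0+k^{-1/2}]$.*

*For $\alpha_0=1$ the two densities are decreasing and infinitely differentiable on $[0,\infty)$, and the bound also holds for the exponential target in (2.4).*

Changing the exponent by $k^{-1/2}$ changes $r_n$ by a factor $1+o(1)$. So Theorems 2 and 3 match up to logarithms for every $\alpha_0$ and $\beta$.

# 3 Proofs

## 3.1 Auxiliary results

By (2.2), $\Lambda_0(x)\asymp x^{\alpha_0}$ on $(0,1/H]$, and $F_0(x)\le Cx^{\alpha_0}$ for all $x>0$.

For a sample from any continuous $F$ and any $z\ge1$,
$$\mathbb P\Big(\sup_x\big|\sqrt{N(x)}-\sqrt{nF(x)}\big|>4\sqrt z\Big)\le2ne^{-z}. \tag{3.1}$$
Indeed, at a fixed $x$, Bernstein's inequality gives $|N-nF|\le\sqrt{2znF}+z$ outside probability $2e^{-z}$. This implies $|\sqrt N-\sqrt{nF}|\le3\sqrt z$. Apply it at the quantiles of orders $j/n$ and use monotonicity.

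Consequently the event
$$\Omega=\{X_{(1)}\le\sigma,\ N(x)\le Cnx^{\alpha_0}\text{ for all }x\ge\sigma\}$$
has $\mathbb P_0$-probability at least $1-C/n$.

**Lemma 1.** *(i) The variable $\zeta^*=\sup_l2^{-l/2}|\zeta_l|$ satisfies $\Pr(\zeta^*>z)\le Ce^{-z^4/2}$. The process $W$ extends analytically to $|\operatorname{Im}x|\le1/4$ and is bounded there by $C\zeta^*$.*

*(ii) Let $P$ be a polynomial of degree less than $\beta$ with coefficients bounded by $B\ge1$, and let $x_0\in\mathbb R$. With probability at least $n^{-C}e^{-CB^4}$,*
$$|W(x_0+u)-P(u)|\le C(n^{-1}+B|u|^\beta)\quad\text{for all }|u|\le1 .$$

*Proof.* Part (i) follows from a union bound and $2^{-1/2}e^{1/4}<1$.

For (ii), take $x_0=0$ and $r=\lceil\beta\rceil-1$. With probability at least $1/2$, the sum of the terms with $l>r$ has all derivatives up to order $r+1$ bounded by $C$. Condition on such terms. By trigonometric Hermite interpolation, some $(\zeta_0,\dots,\zeta_r)$ of norm at most $CB$ makes the degree $r$ Taylor polynomial of $W$ equal to $P$. The ball of radius $1/n$ around this vector has probability at least $n^{-C}e^{-CB^4}$. Taylor's formula gives the claim on that ball. ∎

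We write $\zeta_j^*$ for the variable $\zeta^*$ attached to $W_j$. Put $x_n=n^{-2/\alpha_0}$.

**Lemma 2.** *Let $x_n<t\le\infty$ and $\varepsilon\le1/4$. Let $\nu$ be a finite nonzero measure on hazards such that $\Lambda(x_n)\le1/n$ and $e^{-\varepsilon}\lambda_0\le\lambda\le e^\varepsilon\lambda_0$ on $(x_n,t]$. With probability at least $1-C/n$,*
$$\int L_{\le t}(\lambda)\,d\nu\ge\|\nu\|\,n^{-2}e^{-Cn\varepsilon^2F_0(t)}L_{\le t}(\lambda_0).$$

*Proof.* Let $\tilde\lambda$ equal $\lambda_0$ up to $x_n$ and $\lambda$ afterwards. Outside probability $C/n$ we have $X_{(1)}>x_n$, and then $L_{\le t}(\lambda)\ge e^{-1}L_{\le t}(\tilde\lambda)$.

Integrating the derivative of $e^{\tilde\Lambda-2\Lambda_0}$ gives
$$\mathbb E_0\frac{L_{\le t}(\lambda_0)}{L_{\le t}(\tilde\lambda)}=\Big(1+\int_0^t\frac{(\lambda_0-\tilde\lambda)^2}{\tilde\lambda}\,e^{\tilde\Lambda-2\Lambda_0}\Big)^n. \tag{3.2}$$
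The integral is at most $C\varepsilon^2\int_0^t\lambda_0e^{-\Lambda_0/2}\le C\varepsilon^2F_0(t)$. Apply Jensen's inequality to $z\mapsto1/z$ under $\nu/\|\nu\|$, and then Markov's inequality. ∎

Let $D=\int L(\lambda)\,d\Pi$. Suppose that $D\ge e^{-M}L(\lambda_0)$ with probability at least $1-C/n$. Then Fubini's theorem gives, for any set $A$ of pairs $(\omega,X)$,
$$\mathbb E_0\Pi(A\mid X)\le C/n+e^M\int\mathbb P_\omega(A)\,d\Pi(\omega). \tag{3.3}$$

**Lemma 3.** *A posteriori, $\zeta_1^*\le\sqrt n$ and $\int R\lambda\le Cn$.*

*Proof.* The event $B=\{-2\le\theta\le-1,\ \tau_1<0,\ \alpha_1\ge1\}$ has prior probability at least $c$. Condition on a first piece in $B$.

A point $x>\tau_1$ lies in a piece $j\ge2$, and $x-\xi_j=a+d_j$. The age $a=x-\tau_{j-1}$ is distributed as the minimum of $x-\tau_1$ and a standard exponential variable. The variables $a,d_j,\alpha_j,W_j$ are independent. Since $\alpha_j-1$ and $W_j$ are centred, $\log\lambda(x)$ has mean zero.

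Also $(a+d_j)^{\alpha_j-1}\le a+d_j+(ad_j)^{-1/2}$, so $\lambda(x)$ has mean at most $C(1+(x-\tau_1)^{-1/2})$. The first piece has bounded expected integral given $B$. Hence $E_\Pi[\Lambda(x)\mid B]\le C(1+x)$ for $x>0$.

Jensen's inequality now gives
$$\log\frac D{L(\lambda_0)}\ge-C-\sum_i\{C(1+X_i)+\log_+f_0(X_i)\}.$$
By Chebyshev's inequality, (3.3) applies with $M=Cn$. Conclude with Lemma 1(i) and the fact that $\int R\lambda=\sum_i\Lambda(X_i)$ is Gamma$(n,1)$ under $\mathbb P_\omega$. ∎

## 3.2 The splicing inequality

Let $Z(t)$ be the expectation of $L_{>t}(\lambda)$ when the pieces $j\ge2$ are drawn from the prior starting at $\tau_1=t$. It is a marginal density evaluated at the exceedances of $t$, and is almost surely positive and finite. Define
$$\mu_t(d\omega)=\mathbb 1\{\theta<t\}\,\frac{L_{>t}(\lambda)}{Z(t)}\,\Pi(d\omega).$$
This measure depends on the data only through those exceedances.

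The next lemma bounds the cost of replacing the part of a hazard below $t$ by an approximation to the truth, while keeping the rest.

**Lemma 4.** *There is a constant $u_0>0$ with the following property. For each $u\in[h,u_0]$ there is a nonrandom $t=t(u)\in[u,2u]$ such that (a)–(c) hold with*
$$K(u)=\alpha_0^2\log^2u+C\ell+Cnu^{\alpha_0+2\beta}.$$

*(a) If $B\subset\{\tau_1<t\}$ is determined by $(\theta,\tau_1,\alpha_1,W_1)$, then $\mu_t(B)\le2\Pi(B)$.*

*(b) For $|\delta|\le1$,*
$$\int\mathbb 1\{\theta+\delta<t<\tau_1\}\,L_{>t}(\lambda_{\theta+\delta,\eta})\,d\Pi\le CZ(t).$$
*In particular, $\mu_t$ has total mass at most $C$.*

*(c) Let $A_1$ depend on $\omega$ and the sample censored at $t$. Let $A_2$ depend on $\omega$ and the exceedances of $t$. If $\mathbb P_\omega(A_1)\le\rho_1$ for all $\omega$ and $\mu_t(A_2)\le\rho_2$ almost surely, then*
$$\mathbb E_0\Pi(A_1\cap A_2\mid X)\le C/n+e^{K(u)}\rho_1\rho_2 .$$

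*Proof.* Parts (a) and (b) hold for every $t$.

(a) Condition on the first piece. Let $j$ be the piece containing $t$, and condition also on its age $a=t-\tau_{j-1}$. By lack of memory, the hazard beyond $t$ is generated as in the definition of $Z(t)$, with one exception: the offset $t-\xi_j$ equals $a+d_j$. Its density is at most $e^{a/2}$ times that of $d_j$. Since $a$ is stochastically smaller than a standard exponential variable, $Ee^{a/2}\le2$.

(b) Given $\alpha_1$, the pair $(\xi,\tau)=(\theta+\delta,\tau_1)$ has density
$$\pi(\xi-\delta)\,q_{\alpha_1}(\tau-\xi+\delta)\le Ce^{-(\tau-\xi)}\le Ce^{-(\tau-t)}e^{-(t-\xi)/2}$$
on $\{\xi<t<\tau\}$. Up to a constant, the right side is the density of $(\xi_2,\tau_2)$ in the definition of $Z(t)$. The remaining variables have the same conditional law in the two constructions. The bound on the total mass follows from (a) and the case $\delta=0$.

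(c) Conditioning on $\tau_1$ gives $D=\int Y(t)Z(t)\,dt$, where
$$Y(t)=\frac12\int_0^2\!\!\int_{-\infty}^t E_W\Big[L_{\le t}\big((\cdot-\theta)_+^{\alpha-1}e^W\big)\Big]\,\pi(\theta)\,q_\alpha(t-\theta)\,d\theta\,d\alpha .$$

Fix $t\in[u,2u]$. Restrict the integral to $\theta\in[-x_n/n,0]$, to $\alpha\in[\alpha_0,\alpha_0+1/n]$, and to the event of Lemma 1(ii) with $P=P_0$ and $x_0=0$. Since $u\le t-\theta\le1$, the restricted measure has mass at least $n^{-C}\exp(-\alpha_0^2\log^2u)$.

On this set $\Lambda(x_n)\le C/n^2$, and on $(x_n,t]$,
$$|\log(\lambda/\lambda_0)|\le C(\ell/n+u^\beta)\le Cu^\beta .$$
For $u_0$ small, Lemma 2 applies. It gives $Y(t)\ge e^{-K(u)}L_{\le t}(\lambda_0)$ outside probability $C/n$.

For almost every sample, the set of $t\in[u,2u]$ with $Y(t)Z(t)>nD/u$ has Lebesgue measure at most $u/n$. By Fubini's theorem, some nonrandom $t\in[u,2u]$ belongs to this set with probability at most $1/n$. Choose that $t$. After enlarging the constant in $K$, outside probability $C/n$ we have
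$$D\ge e^{-K(u)}L_{\le t}(\lambda_0)Z(t)\qquad\text{and}\qquad X_{(1)}<t .$$
Therefore
$$\mathbb E_0\Pi(A_1\cap A_2\mid X)\le\frac Cn+e^{K(u)}\,\mathbb E_0\int\mathbb 1_{A_1}\mathbb 1_{A_2}\frac{L_{\le t}(\lambda)}{L_{\le t}(\lambda_0)}\,d\mu_t .$$

Given $N(t)=j$, the censored sample and the values of the exceedances are independent. For each $\omega$ and $j$, a change of measure gives
$$\mathbb E_0\Big[\mathbb 1_{A_1}\frac{L_{\le t}(\lambda)}{L_{\le t}(\lambda_0)};\,N(t)=j\Big]\le\mathbb P_\omega(A_1)\le\rho_1 .$$
The expected integral above is thus at most
$$\rho_1\sum_{j=0}^n\mathbb E_0[\mu_t(A_2)\mid N(t)=j]\le(n+1)\rho_1\rho_2 .$$
Absorb the factor $n+1$ into $e^{K(u)}$. ∎

## 3.3 Proof of Proposition 1

Take $t=t(h)$, and note that $K(h)\le\alpha_0^2\log^2h+C\ell\le C\ell^2$.

**Step 1: distribution functions.** For each $u=2^jh\le u_0$, use (3.1) with $z=K(u)+2\ell$, restricted to $x\le t(u)$. Apply it under $\mathbb P_\omega$ through Lemma 4(c), and also directly under $\mathbb P_0$. A posteriori, for all these $O(\ell)$ values of $u$,
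$$\sup_{x\le t(u)}\big|\sqrt{nF(x)}-\sqrt{nF_0(x)}\big|\le C\sqrt{K(u)}.$$

Since $K(u)\le Cnu^{\alpha_0}$, we obtain $F(x)\le Cx^{\alpha_0}$ for all $x\ge h$. With Lemma 3, for such $x$,
$$\int_{-\infty}^xR\lambda\le\min\{n\Lambda(x),Cn\}\le CnF(x)\le Cnx^{\alpha_0}.$$
Integration by parts proves (iii), because $\alpha_0\le2-1/H$.

Now take $u=h$. Both $F(t)$ and $F_0(t)$ are below $1/2$, and on this range $\sqrt\Lambda$ is a Lipschitz function of $\sqrt F$. Hence
$$\sup_{x\le t}\big|\sqrt{n\Lambda(x)}-\sqrt{n\Lambda_0(x)}\big|\le C\ell. \tag{3.4}$$

**Step 2: the first piece carries enough mass.** For $0<\kappa<1$, the form of $q_\alpha$ gives
$$\Pi\big((\tau_1-\theta)^{\alpha_1}\le\kappa h^{\alpha_0}\big)\le Ce^{-\log^2(\kappa h^{\alpha_0})}\le Ce^{-\alpha_0^2\log^2h-c\ell\log(1/\kappa)}.$$
For a small constant $\kappa$, this is at most $e^{-K(h)}/n$. The same bound holds for $\Pi(\zeta_1^*>\ell^{3/4})$.

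By Lemma 4(a) and (c), a posteriori either $\tau_1\ge t$, or
$$(\tau_1-\theta)^{\alpha_1}>\kappa h^{\alpha_0}\qquad\text{and}\qquad n\Lambda(\tau_1)\ge cke^{-C\ell^{3/4}}. \tag{3.5}$$
In either case, (3.4) and $k\ge n^c$ imply $b>0$ and $k_b\ge k^{1/2}$. In particular $\sigma/b\le n^{-c}$.

Since $n\Lambda_0(\sigma)\ge c\ell^3$, (3.4) also forces $\Lambda(\sigma)>0$. Thus $\theta<\sigma$.

**Step 3: an interpolation inequality.** Choose an integer $m\ge H$, depending only on $H$, such that $\sqrt n\,h^{m+1}\le1/n$. Let $P$ be the degree $m$ Taylor polynomial of $W_1$ at zero. Lemmas 1 and 3 give $|W_1-P|\le C/n$ on $[-t,t]$.

Suppose that a function
$$U(x)=a\log(x/b)+\sum_{j=0}^ma_j(x/b)^j$$
satisfies $|\log(\lambda/\lambda_0)-U|\le\rho$ on $[b/2,b]$. We claim that
$$|a|+\sum_j|a_j|\le C(\rho+\ell k_b^{-1/2}). \tag{3.6}$$

Fix $m+2$ disjoint nondegenerate closed intervals $J_i\subset[1/2,1]$. By (3.4),
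$$\int_{bJ_i}\lambda=\big(1+O(\ell k_b^{-1/2})\big)\int_{bJ_i}\lambda_0 .$$
The mean value theorem, applied to $\int_{bJ_i}e^U\lambda_0$, gives $z_i\in J_i$ with $|U(bz_i)|\le\rho+C\ell k_b^{-1/2}$.

By Rolle's theorem, a nonzero combination of $\log z,1,z,\dots,z^m$ has at most $m+1$ positive zeros. The interpolation matrix at $(z_i)$ is therefore invertible. Its inverse is bounded on the compact set $\prod_iJ_i$, which proves (3.6).

**Step 4: the endpoint and the exponent.** On $[b/2,b]$, both $(x-\theta)^{\alpha_1-1}$ and $\lambda_0(x)$ vary by at most a constant factor. Apply (3.6) with $U=P+\text{constant}$ and $\rho=C$. It follows that $W_1$ has oscillation at most $C$ on $[-b,b]$.

If $\theta<-\sigma$, then $\lambda$ varies by at most a constant factor on $[-\sigma/2,\sigma/2]$. This gives $n\Lambda(\sigma/2)\le Cn\Lambda(0)\le C\ell^2$, contradicting (3.4). Hence $|\theta|\le\sigma$.

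Apply (3.6) again, now with
$$U=(\alpha_1-\alpha_0)\log x+P-P_0,\qquad \rho=C(\sigma/b+b^\beta+1/n)\le\ell^Ck_b^{-1/2}.$$
We have $|\log b|\le C\ell$, and $|P_0-\log g_0|\le C\sigma$ on $[-\sigma,0]$. Therefore
$$|\alpha_1-\alpha_0|+\sup_{[-\sigma,b]}|W_1-\log g_0|\le\ell^Ck_b^{-1/2}\le n^{-c}.$$

If $\tau_1<t$, this implies $(\tau_1-\theta)^{\alpha_1}\le Cb^{\alpha_0}$, and (3.5) yields $b\ge ch$. If $\tau_1\ge t$, then $b\ge h$. Thus $k_b\asymp k$, which proves (ii).

**Step 5: distance from the sample minimum.** Under $\mathbb P_\omega$, the variable $n\Lambda(X_{(1)})$ is standard exponential. Apply Lemma 4(c) to
$$A_1=\{X_{(1)}<t,\ n\Lambda(X_{(1)})\le e^{-\ell^{5/2}}\}.$$
A posteriori, $\Omega$ holds and $n\Lambda(X_{(1)})>e^{-\ell^{5/2}}$. By (ii), $\Lambda(X_{(1)})\le C(X_{(1)}-\theta)_+^{\alpha_0/2}$. Hence $X_{(1)}-\theta\ge e^{-\ell^3}$, which completes (i). ∎

## 3.4 Technical lemmas on likelihood ratios

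**Lemma 5.** *(i) The measure $Q_n$ is almost surely well defined, and $\mathbb E_0Q_n(I^c)\le C/n$.*

*(ii) For nonrandom $b_0\in[2\sigma,2h]$,*
$$\mathbb E_0\sup_{b\ge b_0}\ \operatorname*{osc}_{|\theta|\le\sigma}\log L_{>b}(\lambda^\theta)\le\ell^Ck_{b_0}^{1/2-1/\alpha_0}.$$

*Proof.* (i) All observations are positive under $\mathbb P_0$. For $\theta<0$, a change of measure therefore gives
$$\mathbb E_0[L(\lambda^\theta)/L(\lambda_0)]\le\exp(-cn|\theta|^{\alpha_0}).$$
The likelihood is also integrable over $[0,X_{(1)})$ and vanishes afterwards. So $Q_n$ is well defined.

Apply Lemma 2 with $t=\infty$, $\varepsilon=1/n$ and Lebesgue measure on $\theta\in[-x_n/n,0]$. Outside probability $C/n$, it gives $\int L(\lambda^\theta)\,d\theta\ge n^{-C}L(\lambda_0)$.

For $|\theta|\le\sigma$, the event $0<X_{(1)}-\theta<e^{-\ell^3}$ has probability at most $Cne^{-\alpha_0\ell^3}$ under $\lambda^\theta$. Working on $\Omega$, we get
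$$\mathbb E_0Q_n(I^c)\le\frac Cn+n^C\Big(\int_\sigma^\infty e^{-cnu^{\alpha_0}}du+e^{-\alpha_0\ell^3}\Big)\le\frac Cn .$$

(ii) Let $\mathsf M=N-\int_0^\cdot R\lambda_0$ be the counting process martingale. Its predictable variation is $\int_0^\cdot R\lambda_0$; see [1].

The first derivative of $\log L_{>b}(\lambda^\theta)$ at $\theta=0$ is $(1-\alpha_0)\int_{(b,\infty)}x^{-1}d\mathsf M$. On $|\theta|\le\sigma$, the second derivative is bounded in absolute value by $C\int_{(b_0,\infty)}x^{-2}(dN+R\lambda_0\,dx)$.

We have $n\int_{b_0}^\infty x^{-2}f_0\le Cnb_0^{\alpha_0-2}$. Doob's inequality bounds the expectation in the statement by $C(s+s^2)$, where
$$s^2=\sigma^2nb_0^{\alpha_0-2}=\ell^{6/\alpha_0}k_{b_0}^{1-2/\alpha_0}.$$
Since $k_{b_0}\ge1$ and $\alpha_0<2$, the claim follows. ∎

**Lemma 6.** *Let $2\sigma\le b\le2h$, and put $\psi_{\alpha,g}(\theta)=\log L_{\le b}((\cdot-\theta)_+^{\alpha-1}g)$. Suppose that*
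$$|\alpha-\alpha_0|+\sup_{[-\sigma,b]}|\log(g/g_0)|\le\varepsilon\le1/\ell .$$
*Then, on $\Omega$,*
$$\operatorname*{osc}_I(\psi_{\alpha,g}-\psi_{\alpha_0,g_0})\le\ell^C\varepsilon\,(1+k_b^{1-1/\alpha_0}).$$

*Proof.* Up to a term free of $\theta$, the difference equals
$$(\alpha-\alpha_0)\sum_{X_i\le b}\log(X_i-\theta)-\int_\theta^bR(x)\big\{(x-\theta)^{\alpha-1}g(x)-(x-\theta)^{\alpha_0-1}g_0(x)\big\}\,dx .$$
Split both terms at $2\sigma$, and note that $\sigma^{-\varepsilon}\le C$.

Below $2\sigma$ there are at most $C\ell^3$ observations, and each has $|\log(X_i-\theta)|\le\ell^3$. The corresponding integral is bounded in absolute value by
$$Cn\varepsilon\int_0^{3\sigma}y^{\alpha_0-1-\varepsilon}|\log y|\,dy\le C\varepsilon\ell^4 .$$

Above $2\sigma$ we have $x-\theta\asymp x$. The $\theta$-derivative of this part is bounded in absolute value by
$$C\varepsilon\sum_{2\sigma<X_i\le b}X_i^{-1}+C\varepsilon\ell n\int_{2\sigma}^bx^{\alpha_0-2}dx\le C\varepsilon\ell^2n(\sigma^{\alpha_0-1}+b^{\alpha_0-1}).$$
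Multiply by $|I|\le2\sigma$ to conclude. ∎

## 3.5 Proof of Proposition 2

Work on $\Omega$ and under the conclusions of Proposition 1. Split both log-likelihoods at $b$.

By Lemma 6 with $\varepsilon=\ell^Ck^{-1/2}$, the parts below $b$ contribute at most
$$\ell^Ck^{-1/2}(1+k^{1-1/\alpha_0})=\ell^Cr_n .$$
By Lemma 5(ii) with $b_0=ch$, the oracle part above $b$ contributes at most a function of $X$ whose mean is bounded by $\ell^Cr_n$.

It remains to bound the oscillation of $\Phi(\theta')=\log L_{>b}(\lambda_{\theta',\eta})$. If $\tau_1\le t$, this function is constant. Suppose that $\tau_1>t$, so $b=t$.

For $|\theta'|\le t/2$, the ratio $\lambda_{\theta',\eta}/\lambda_{\theta,\eta}$ is bounded on $(t,\infty)$. Proposition 1(iii) and the definition of $\Omega$ give
$$|\Phi''(\theta')|\le C\sum_{X_i>t}X_i^{-2}+C\int_t^\infty x^{-2}R\lambda\le Ck/h^2. \tag{3.7}$$

Let $\delta=hk^{-1/2}$, and consider the two sets
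$$A_2^\pm=\{\theta\pm\delta<t<\tau_1,\ \Phi(\theta\pm\delta)>\Phi(\theta)+\ell^3\}.$$
Lemma 4(b) and Markov's inequality give $\mu_t(A_2^\pm)\le Ce^{-\ell^3}$. By Lemma 4(c), a posteriori neither set occurs.

Taylor's formula with both signs, together with (3.7), now gives $\delta|\Phi'(\theta)|\le\ell^3+C$. Therefore
$$\operatorname*{osc}_I\Phi\le C\sigma\Big(\frac{\ell^3k^{1/2}}h+\frac{\sigma k}{h^2}\Big)\le\ell^Ck^{1/2-1/\alpha_0}.$$
Adding the three contributions proves the proposition. ∎

## 3.6 Proof of Theorem 2 and Corollary 1

Suppose that two probability densities on $\mathbb R$ have a log-ratio with oscillation $\Delta$ on $I$. Their total variation distance is then at most $\Delta$ plus the masses that they give to $I^c$.

Given $\eta$, the posterior density of $\theta$ is proportional to
$$\pi(\theta)\,q_{\alpha_1}(\tau_1-\theta)\,L(\lambda_{\theta,\eta}).$$
When $\Omega$ holds and $\tau_1\ge ch$, the logarithm of the first two factors has oscillation on $I$ at most $C\ell\sigma/h\le\ell^Cr_n$.

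Compare this conditional posterior with $Q_n$, and average over the posterior of $\eta$. On $\Omega$,
$$\begin{aligned}\|\Pi(\theta\in\cdot\mid X)-Q_n\|_{TV}\le{}&V_n+\ell^Cr_n+\Pi(\theta\notin I\mid X)+Q_n(I^c)\\&+\Pi(\tau_1<ch\text{ or }\Delta_n>V_n\mid X).\end{aligned}$$
Propositions 1 and 2 and Lemma 5(i) give (2.3).

If $\alpha_0=1$, the density of $Q_n$ on $\theta<X_{(1)}$ is proportional to $\exp(-n\int_\theta^{X_{(1)}}g_0)$. On $\Omega$, its log-ratio with $\exp(-ng_0(0)(X_{(1)}-\theta))$ has oscillation at most
$$n\int_0^\sigma|g_0-g_0(0)|\le\ell^Cn^{-\min(\beta,1)}=o(r_n). \tag{3.8}$$
Since $g_0(0)=f_0(0+)$, this proves (2.4). ∎

*Proof of Corollary 1.* Choose $b$ with $k_b=n^\gamma$, and put $\varepsilon=Cb^{\min(\beta,1)}$. For a small constant $\gamma>0$ we have $2\sigma\le b\le h$ and $\varepsilon k_b\le n^{-c}$.

The two hazards differ by at most $C\varepsilon x^{\alpha_0-1}$ on $(0,b]$. Hence the samples can be coupled so that their versions censored at $b$ agree outside probability $C\varepsilon k_b$.

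Let $Q^b$ be the law on $I$ with density proportional to $\exp\psi_{\alpha_0,g_0(0)}$. On $\Omega$ it depends only on the censored sample. Lemmas 5 and 6 give $\mathbb E_0\|Q_n-Q^b\|_{TV}\le n^{-c}$. The same holds for $Q_n^*$, since the Weibull density belongs to $\mathcal C_{H'}$ for some $H'$ depending only on $H$. Theorem 2 now gives the first assertion.

Given the differences $X_i^*-X_{(1)}^*$, the sampling law of $X_{(1)}^*-\theta_0$ equals the law of $X_{(1)}^*-\theta$ under $Q_n^*$. Thus $Q_n^*(\theta\le\theta_0)$ is exactly uniform, as observed by Pitman [14]. The second assertion follows from Markov's inequality. ∎

## 3.7 Proof of Theorem 3

Write $\alpha=\alpha_0$. The first member has hazard $x_+^{\alpha-1}$. Its oracle posterior $Q^{(0)}=Q_n^{(0)}$ is the flat-prior Weibull posterior. Let $G$ be the distribution function of $Q^{(0)}$.

**The oracle posterior is spread out.** Splitting the integral at $2s$ gives, for small $s>0$,
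$$\int\big(\sqrt{f_0(x)}-\sqrt{f_0(x-s)}\big)^2dx\le Cs^\alpha+s^2\int_s^\infty\{(\sqrt{f_0})'\}^2\le Cs^\alpha .$$
Take $s=c_1n^{-1/\alpha}$, with $c_1$ so small that the sample laws with endpoints $0$ and $s$ are within $0.01$ in total variation.

The variable $G(\theta)$ is uniform when $\theta$ is the true endpoint. Hence $\mathbb E_0[G(s)-G(0)]\le0.01$. With probability at least $0.1$, we therefore have both $0.4\le G(0)\le0.6$ and $G(s)\le0.7$.

Using also Lemma 5(i), we find an event $E$ with $\mathbb P_0(E)\ge0.08$ on which
$$Q^{(0)}[-\sigma,0]\ge\tfrac14,\qquad Q^{(0)}[s,X_{(1)})\ge\tfrac14,\qquad X_{(1)}\le Cn^{-1/\alpha},\qquad R(2h)\ge n/2 .$$

Suppose that $dQ^{(1)}/dQ^{(0)}=e^T$, with $T$ monotone on $[-\sigma,X_{(1)})$. Then $|T|\ge|T(s)-T(0)|/2$ throughout one of the two intervals in the last display. Thus, on $E$,
$$\|Q^{(1)}-Q^{(0)}\|_{TV}\ge c\min\{1,|T(s)-T(0)|\}. \tag{3.9}$$

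We now choose the second member. Let $\varepsilon=c_2k^{-1/2}=c_2h^\beta$, with $c_2\le1$ a small constant.

**Case $\alpha\ge1$.** Take a smooth nonincreasing function $\varphi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Keep the exponent $\alpha$, and put $g_1(x)=1+\varepsilon\varphi(x/h)$. Condition (2.2) holds because, for $x>0$,
$$|\log g_1(x)-\log g_1(0)|\le\varepsilon\mathbb 1\{x>h\}\le x^\beta .$$

Up to a constant,
$$T(\theta)=-\varepsilon\int_0^\infty R(\theta+y)\,\varphi\big((\theta+y)/h\big)\,y^{\alpha-1}dy .$$
This is nondecreasing, since $R$ and $\varphi$ are nonincreasing. The function $\varphi(y/h)-\varphi((y+s)/h)$ is nonnegative, is supported in $[h-s,2h]$, and has integral $s$. Hence, on $E$,
$$T(s)-T(0)\ge c\varepsilon nh^{\alpha-1}s\ge ck^{1/2-1/\alpha}\ge cr_n .$$

**Case $\alpha<1$.** Take the exponent $\alpha+\varepsilon$ and $g_1(x)=\max(x,h)^{-\varepsilon}$. Condition (2.2) holds because $\varepsilon\log_+(x/h)\le x^\beta/\beta$ and $\varepsilon|\log h|\to0$.

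The ratio of the two oracle hazards is $\rho_\theta(x)=\{(x-\theta)/\max(x,h)\}^\varepsilon$. Substituting $y=x-\theta$ in the cumulative hazards and differentiating gives
$$T'(\theta)=\sum_i\Big[-\frac\varepsilon{X_i-\theta}+(X_i-\theta)^{\alpha-1}(\rho_\theta(X_i)-1)+\varepsilon\int_h^{\max(X_i,h)}(x-\theta)^{\alpha-1}\rho_\theta(x)\frac{dx}x\Big].$$

Work on $E$, with $-\sigma\le\theta<X_{(1)}$. The middle term is positive only if $X_i-\theta>h$, and it is then at most $C\varepsilon h^{\alpha-1}$. The last term satisfies the same bound because $\alpha<1$. Since $\sigma nh^{\alpha-1}\le\ell^Ck^{1-1/\alpha}\to0$,
$$T'(\theta)\le-\frac\varepsilon{X_{(1)}-\theta}+C\varepsilon nh^{\alpha-1}\le-\frac\varepsilon{2(X_{(1)}-\theta)} .$$
So $T$ is decreasing on this range, and $T(0)-T(s)\ge c\varepsilon\ge cr_n$.

**Conclusion.** In both cases the moment conditions hold uniformly in $n$. The two true hazards agree beyond $2h$, and $\int(\lambda_0-\lambda_1)^2/\lambda_1\le C\varepsilon^2h^\alpha$. By (3.2), the $\chi^2$ divergence between the sample laws is at most $e^{Cc_2^2}-1$.

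Choose $c_2$ so that their total variation distance is at most $0.02$. The triangle inequality and (3.9) give
$$\sum_{j=0,1}\mathbb E_j\|\widehat Q-Q^{(j)}\|_{TV}\ge cr_n\int_E\min(d\mathbb P_0,d\mathbb P_1)\ge0.06\,cr_n .$$

For $\alpha=1$ both hazards are smooth and nonincreasing, so both densities are smooth and decreasing. By (3.8), the oracle posteriors may be replaced by their exponential approximations. ∎

## 3.8 Proof of Theorem 1

Put $a=n^{-1/(2\beta+1)}$, and define $T$ by $\Lambda_0(T)=2\ell$. Then $T\le\ell^C$. With probability at least $1-1/n$, no observation exceeds $T$, and so $L=L_{\le T}$.

**Evidence.** For each $j\le\lceil T/a\rceil$, require that
$$\tau_j\in[ja,(j+\tfrac12)a],\qquad\xi_j\in[-x_n/n,0],\qquad\alpha_j\in[\alpha_0,\alpha_0+1/n].$$
Require also that $W_j$ satisfies the inequality of Lemma 1(ii) with $x_0=(j-1)a$ and $P=P_{x_0}$. Each piece costs a factor of at most $e^{\ell^C}$ in prior probability.

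On this set $\Lambda(x_n)\le1/n$, and $|\log(\lambda/\lambda_0)|\le\varepsilon:=\ell^Ca^\beta$ on $(x_n,T]$. By Lemma 2, inequality (3.3) holds with $M=\ell^C/a$. We may assume that $M\ge2T/a$.

**Complexity of the posterior.** The number of knots in $(0,T]$ is stochastically at most $1+\text{Poisson}(T)$. By (3.3) and Lemma 1, a posteriori at most $CM$ pieces meet $(0,T]$, and each of them has $\zeta_j^*\le n$.

Cut $(0,T]$ at the knots, at $\theta$ and at the multiples of $a$. This gives at most $CM$ cells. On a cell in piece $j$, analyticity shows that $W_j$ is within $1/n$ of a polynomial of degree at most $C\ell$. Thus $\log(\lambda/\lambda_0)$ is within $C\varepsilon$ of a function
$$U(x)=(\alpha_j-1)\log(x-\xi_j)-(\alpha_0-1)\log x+\text{a polynomial of degree at most }C\ell .$$

The function $x(x-\xi_j)U'(x)$ is a polynomial of degree at most $C\ell$. Hence the set $A=\{U>0\}$, taken over all these cells, is a union of at most $M'=CM\ell$ intervals. The same is true of $A'=(0,T]\setminus A$, which includes any cell where $\lambda=0$. Moreover,
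$$|\lambda-\lambda_0|\le(\mathbb 1_A-\mathbb 1_{A'})(\lambda-\lambda_0)+C\varepsilon\lambda\quad\text{on }(0,T]. \tag{3.10}$$

**Distance to the truth.** Unions of at most $M'$ intervals form a class of VC dimension $2M'$. For any sampling law, the expected supremum deviation of the empirical measure over this class is at most $C\sqrt{M'/n}$; see [5]. By the bounded differences inequality, the same bound with a larger constant holds outside probability $e^{-2M}$.

Apply this under $\mathbb P_0$, and under $\mathbb P_\omega$ through (3.3). A posteriori,
$$\rho:=\sup_B\Big|\int_B(p-f_0)\Big|\le C\sqrt{M'/n}\le\ell^Ca^\beta,$$
where $B$ ranges over the class. In particular, $\|S-S_0\|_\infty\le\rho$.

We have $S(\lambda-\lambda_0)=(p-f_0)-(S-S_0)\lambda_0$. Multiplying (3.10) by $S$ and integrating gives
$$\int_0^TS|\lambda-\lambda_0|\le2\rho+\rho\Lambda_0(T)+C\varepsilon .$$
The same identity then yields $\int_0^T|p-f_0|\le C\ell\rho+C\varepsilon$. The complement of $(0,T]$ contributes at most $\rho+2n^{-2}$. ∎

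# 4 Conclusion and Future Work

One fixed nonparametric prior satisfies a BvM theorem for a support endpoint of every order $\alpha\in(0,2)$, under a local expansion of any positive order and two moment conditions. Its total variation error is minimax up to logarithms. For jumps, this removes the monotonicity and global smoothness assumptions of [19] and adds a rate.

The results are specific to the prior of Section 2.1 and say nothing about the Gamma mixture prior of [19]. Theorem 1 also assumes lighter tails than the density estimation theorem there. We have not determined the sharp logarithmic factor in Theorem 2. The boundary case $\alpha=2$ is not covered, since the bound $k^{1/2-1/\alpha}$ then fails to vanish.

# Bibliography

[1] P. K. Andersen, Ø. Borgan, R. D. Gill and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

[2] E. Arjas and D. Gasbarra. Nonparametric Bayesian inference from right censored survival data, using the Gibbs sampler. *Statistica Sinica* 4, 1994.

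[3] C. N. Behrens, H. F. Lopes and D. Gamerman. Bayesian analysis of extreme events with threshold estimation. *Statistical Modelling* 4, 2004.

[4] S.-O. Chan, I. Diakonikolas, R. A. Servedio and X. Sun. Efficient density estimation via piecewise polynomial approximation. *Proceedings of STOC*, 2014.

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] C. Dombry, S. A. Padoan and S. Rizzelli. Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

[7] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics* 28, 2000.

[8] P. Hall. On estimating the endpoint of a distribution. *Annals of Statistics* 10, 1982.

[9] P. Hall and J. Z. Wang. Bayesian likelihood methods for estimating the end point of a distribution. *Journal of the Royal Statistical Society B* 67, 2005.

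[10] M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. *Annals of Statistics* 43, 2015.

[11] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[12] A. Janssen and R.-D. Reiss. Comparison of location models of Weibull type samples and extreme value processes. *Probability Theory and Related Fields* 78, 1988.

[13] B. Kleijn and B. Knapik. Semiparametric posterior limits under local asymptotic exponentiality. arXiv:1210.6204.

[14] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 1939.

[15] M. Reiß and J. Schmidt-Hieber. Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Annals of Statistics* 48, 2020.

[16] V. Ročková and J. Rousseau. Ideal Bayesian spatial adaptation. *Journal of the American Statistical Association* 119, 2024.

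[17] R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 1985.

[18] R. L. Smith. Estimating tails of probability distributions. *Annals of Statistics* 15, 1987.

[19] J. Van Der Molen Moris. *Bayesian Semiparametric Estimation of Densities with Unknown Support*. PhD thesis, University of Edinburgh, 2019.

[20] F. Wang, L. Peng, Y. Qi and M. Xu. Maximum penalized likelihood estimation for the endpoint and exponent of a distribution. *Statistica Sinica* 29, 2019.
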